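\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\Ind}{Ind}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\H{{\mathcal H}}
\def\K{{\mathcal K}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\a{\alpha}
\def\b{\beta}
\def\e{\varepsilon}
\def\f{\varphi}
\def\s{\sigma}
\def\o{\omega}
\def\Om{\Omega}
\def\fin{\f_{\rm in}}
\def\fout{\f_{\rm out}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the physical Hamiltonian of a finite index bimodule\\ and Landauer's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longo's form of Landauer's principle rests on the following theorem: a finite index bimodule over von Neumann algebras with finite dimensional centers carries a canonical implementation of the modular groups, compatible with tensor products, conjugation and intertwiners. We give a short proof, based on the one operator valued weight that agrees with its dual on the relative commutant. The multiplicativity and additivity of the dimension are obtained along the way rather than quoted. We then recover Longo's formula for the free energy of a faithful, finite index quantum channel and compute its infimum over the input states. A non-zero infimum has modulus at least $\frac12 kT\log 2$ if the channel maps central projections to projections, in particular if its domain is a factor. An example shows that this bound fails for general channels.
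\end{abstract}

\section{Introduction}
An infinite quantum system may have no trace and no density matrices, yet each of its faithful normal states determines a time evolution, the modular group. Longo \cite{L18} used this fact to attach an energy and a free energy to a quantum channel when no dynamics is given in advance. The channel determines a bimodule, and the modular groups of the input and output states act on its two sides. Many Hamiltonians implement this action. The main theorem of \cite{L18} (Theorems 2.2 and 2.3 there) singles out one of them, the physical Hamiltonian, for bimodules of finite index over algebras with finite dimensional centers: it is additive under tensor products, symmetric under conjugation, and commutes with intertwiners. The free energy formula \cite[Theorem 3.2]{L18} is read off from it.

In this paper we give a simpler proof of that theorem, in the same generality. For factors, the physical Hamiltonian is the logarithm of
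\[
d(\f\tau)/d\psi = d\f/d(\psi\tau')\ ,
\]
where $\tau$ is the unique operator valued weight that is {\it balanced}, namely bounded and equal to its dual $\tau'$ on the relative commutant. For a conjugate, a direct sum or a tensor product there is an evident candidate for $\tau$. One checks that it is balanced, and uniqueness identifies it. The only index theory that we quote for this is what concerns the definition of the index and of the minimal expectation of a single inclusion.

We first recall the physical question and the earlier work.

\subsection{Landauer's bound}
According to Landauer \cite{La}, erasing one bit at temperature $T$ dissipates an energy of at least $kT\log 2$. For a channel between factors, Longo's free energy is $-\frac12 kT$ times the logarithm of the Jones index. As no index lies strictly between $1$ and $2$, one obtains half of Landauer's bound, and the whole of it for type $I$ factors.

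The bound is stated in \cite[Corollary 3.4]{L18} for arbitrary finite dimensional centers. In that generality it is false, as we show in Section \ref{bound}. We give an exact formula for the free energy, and deduce the bound for the channels that map central projections to projections. These include all channels defined on a factor and all those that are homomorphisms.

\subsection{Mathematical context}
\subsubsection{Modular theory for bimodules}
Bimodules and their relative tensor product are due to Connes and Sauvageot \cite{C,Sau}; their modular theory was developed by Yamagami \cite{Y}. For endomorphisms of a factor, the physical evolution amounts to a Connes cocycle corrected by the dimension. It appears in this form in \cite{L97} and in Izumi's canonical extension, whose functoriality for type $III$ factors is proved by means of dominant weights \cite[Proposition 2.5]{Iz}. The later papers \cite{LX,LP} apply the theorem and refer to \cite{L18} for its proof. Both display the physical Hamiltonian in a left and a right form, which is our starting point.

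\subsubsection{The minimal index}
Kosaki \cite{K86} extended Jones' index \cite{Jo} to conditional expectations between arbitrary factors, and Hiai \cite{Hi} characterised the expectation of least index. Being balanced is Hiai's condition with the constant scaled to $1$. The same normalisation defines the standard solutions of the conjugate equations in \cite{LR,BDH}.

The multiplicativity of the minimal index is due to Kosaki and Longo \cite{KL,L92}; short proofs were given by Kawakami and Watatani \cite{KW} and by Longo and Roberts \cite{LR}. Our Lemma \ref{comp} follows the scheme of \cite{KW}, with a Jones projection in place of quasi-bases. For finite dimensional centers, see \cite{BDH,GL}.

\section{Bimodules and balanced weights}
Hilbert spaces and preduals are separable, and representations are normal and unital. By a {\it functional} we mean a faithful, normal, positive linear functional. Composition of maps is written by juxtaposition.

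\subsection{Spatial derivatives and the minimal expectation}\label{facts}
We shall use the following four results.

\smallskip
$\bullet$ {\it The spatial derivative} \cite{C80}. Let $\A$ be a von Neumann algebra on $\H$, and $\o,\chi$ functionals on $\A,\A'$. A vector $\xi\in\H$ is $\chi$-bounded if $y\Om_\chi\mapsto y\xi$, $y\in\A'$, extends to a bounded operator $R(\xi)$ on the GNS space of $\chi$. Then $R(\xi)R(\xi)^*\in\A$, and $d\o/d\chi$ is the positive, non-singular, selfadjoint operator given by the closure of the quadratic form
\begin{equation}\label{form}
\xi\mapsto \o\big(R(\xi)R(\xi)^*\big)
\end{equation}
on $\chi$-bounded vectors. The unitaries $(d\o/d\chi)^{it}$ implement $\s^\o_t$ on $\A$, and $d\chi/d\o=(d\o/d\chi)^{-1}$. The construction extends to normal, semifinite, faithful (n.s.f.) weights.

\smallskip
$\bullet$ {\it Duality} (\cite{Ha,C80}, see \cite[Section 1]{K86}). Let $\N\subset\A$ act on $\H$. For each n.s.f. operator valued weight $\tau:\A\to\N$ there is an n.s.f. operator valued weight $\tau':\N'\to\A'$, often denoted by $\tau^{-1}$, such that
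\begin{equation}\label{dual}
d(\f\tau)/d\psi = d\f/d(\psi\tau')
\end{equation}
for all n.s.f. weights $\f$ on $\N$ and $\psi$ on $\A'$. It is determined by \eqref{dual} for any one pair $\f,\psi$. Hence $\tau''=\tau$, $(c\tau)'=c^{-1}\tau'$ for $c>0$, and $(\tau\theta)'=\theta'\tau'$.

\smallskip
$\bullet$ {\it The index} \cite[Section 2]{K86}. Let $\N\subset\A$ be factors and $\e:\A\to\N$ a faithful normal conditional expectation. The scalar $\Ind(\e)\equiv\e'(1)$, possibly infinite, does not depend on the representation of $\A$.

\smallskip
$\bullet$ {\it The minimal expectation} \cite[Theorem 1]{Hi}. Suppose that the inclusion of factors has finite index, namely $\Ind(\e)<\infty$ for some $\e$. Then exactly one expectation has least index. It is the only one such that $\e'=c\,\e$ on $\N'\cap\A$ for some constant $c$.

\smallskip
The least index is denoted by $[\A:\N]$. An n.s.f. operator valued weight $\tau:\A\to\N$ between factors is {\it bounded} if the scalar $\tau(1)$ is finite. It is then a positive $\N$-bimodule map defined on all of $\A$, and so takes scalar values on $\N'\cap\A$. We call $\tau$ a {\it balanced weight} if $\tau$ and $\tau'$ are bounded and
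\[
\tau(x)=\tau'(x)\ ,\qquad x\in\N'\cap\A\ .
\]

\begin{lemma}\label{bal}
An inclusion of factors $\N\subset\A$ has a balanced weight if and only if it has finite index. This weight is unique: it is $[\A:\N]^{1/2}\e$, with $\e$ the minimal expectation. In particular, being balanced does not depend on the representation of $\A$. The dual of a balanced weight is balanced.
\end{lemma}
\begin{proof}
A bounded $\tau$ is of the form $c\,\e$ with $\e$ an expectation, and then $\tau'=c^{-1}\e'$. So $\tau$ is balanced if and only if $\Ind(\e)<\infty$ and $\e'=c^2\e$ on $\N'\cap\A$. This says that $\e$ is minimal and $c^2=\Ind(\e)$. The last assertion holds because the definition is symmetric in $\tau$ and $\tau'$.
\end{proof}

\subsection{Connes' bimodules and the physical evolution}\label{CB}
An $\N-\M$ {\it bimodule} is a Hilbert space $\H$ with a representation $\ell$ of $\N$ and a commuting anti-representation $r$ of $\M$. An {\it intertwiner} is a bounded linear map that commutes with both actions. For an operator $X$ on $\H$, we define $\overline X$ on the conjugate Hilbert space by $\overline X\,\bar\xi=\overline{X\xi}$. The {\it conjugate} $\bar\H$ is the $\M-\N$ bimodule with actions $m\mapsto\overline{r(m^*)}$ and $n\mapsto\overline{\ell(n^*)}$.

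We recall the {\it relative tensor product} of a right $\M$-module $\H$ and a left $\M$-module $\K$ \cite{C,Sau}. Let $X_\H$ be the space of bounded right $\M$-linear maps $L^2(\M)\to\H$. If $x,y\in X_\H$, then $x^*y\in\M$, and $\H\otimes\K$ is the separated completion of $X_\H\odot\K$ for the scalar product
\[
(x\otimes\eta,\,y\otimes\zeta)=\big(\eta,\,\ell(x^*y)\zeta\big)\ .
\]
The commutants of $\M$ on $\H$ and on $\K$ act normally on it, by $x\otimes\eta\mapsto ax\otimes\eta$ and $x\otimes\eta\mapsto x\otimes b\eta$. We identify $L^2(\M)\otimes\K$ with $\K$ by $m\otimes\eta\mapsto\ell(m)\eta$.

Let $\f$ be a functional on $\M$, with vector $\Om_\f\in L^2(\M)_+$ and modular operator $\Delta_\f$. The usual notation for $x\otimes\eta$ is $\xi\otimes_\f\eta$, where $\xi=x\Om_\f$. Suppose that the unitaries $U$ on $\H$ and $V$ on $\K$ satisfy $Ur(m)U^*=r(\s^\f_t(m))$ and $V\ell(m)V^*=\ell(\s^\f_t(m))$. Their tensor product is the unitary $\xi\otimes_\f\eta\mapsto U\xi\otimes_\f V\eta$, that is
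\begin{equation}\label{UV}
(U\otimes V)(x\otimes\eta)=Ux\Delta_\f^{-it}\otimes V\eta\ .
\end{equation}

Let now $\N,\M$ be factors, with functionals $\f,\psi$, and $\H$ a non-zero $\N-\M$ bimodule. We regard $\f$ and $\psi$ as functionals on $\ell(\N)$ and $r(\M)$. One says that $\H$ has {\it finite index} if $\ell(\N)\subset r(\M)'$ does. With $\e$ the minimal expectation of this inclusion, the {\it dimension} and the {\it modular operator} of $\H$ are
\[
d_\H\equiv[r(\M)':\ell(\N)]^{1/2}\ ,\qquad \Delta_\H(\f|\psi)\equiv d(\f\e)/d\psi\ .
\]
Following \cite{L18}, the {\it physical Hamiltonian} and the {\it physical evolution} are
\[
K_\H(\f|\psi)\equiv\log\Delta_\H(\f|\psi)+\log d_\H\ ,\qquad U^\H_t(\f|\psi)\equiv e^{itK_\H(\f|\psi)}\ .
\]
Let $\tau_\H:r(\M)'\to\ell(\N)$ be the balanced weight and $\tau_\H':\ell(\N)'\to r(\M)$ its dual. By Lemma \ref{bal} and \eqref{dual}, we have $d_\H=\tau_\H(1)=\tau'_\H(1)$ and
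\begin{equation}\label{key}
e^{K_\H(\f|\psi)}=d(\f\tau_\H)/d\psi=d\f/d(\psi\tau_\H')\ .
\end{equation}

Suppose next that $\N$ and $\M$ have finite dimensional centers, with minimal central projections $p_i$ and $q_j$. Then $\H$ is the direct sum of the blocks $\H_{ij}=\ell(p_i)r(q_j)\H$, which are bimodules over the factors $\N p_i$ and $\M q_j$. Zero blocks will always be omitted. $\H$ has finite index when all its blocks do (see \cite{GL}). We set $d_{ij}\equiv d_{\H_{ij}}$ and $D_\H\equiv\bigoplus d_{ij}$. We define $\Delta_\H$, $K_\H$ and $U^\H$ as the direct sums of the corresponding operators on the blocks, with $\f,\psi$ restricted to $\N p_i,\M q_j$. Thus
\begin{equation}\label{KD}
K_\H=\log\Delta_\H+\log D_\H\ .
\end{equation}
This blockwise definition is the one used in the proof of \cite[Theorem 2.3]{L18}.\footnote{Formula \eqref{KD} also appears in \cite{L18} with $\Delta_\H$ formed from the minimal expectation of the whole inclusion $\ell(\N)\subset r(\M)'$. For non-factors this may be a different operator, and the theorem does not hold for it. With $\N=\mathbb C$, $\M=\H=\mathbb C^2$, $\f(1)=1$ and $\psi=(\frac12,\frac12)$, it would give $U^\H_t=1$ and $U^{\bar\H}_t=2^{-it}$, contrary to $(b)$.} We can now state Longo's theorem.

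\begin{theorem}\label{main}
For $k=1,2,3$, let $\M_k$ be a von Neumann algebra with finite dimensional center and $\f_k$ a functional on it. Let $\H,\H'$ be $\M_1-\M_2$ bimodules and $\K$ an $\M_2-\M_3$ bimodule, all of finite index. Then $U_t=U_t^\H(\f_1|\f_2)$ implements the modular groups,
\begin{equation}\label{impl}
U_t\,\ell(m_1)\,U_{-t}=\ell\big(\s_t^{\f_1}(m_1)\big)\ ,\qquad
U_t\,r(m_2)\,U_{-t}=r\big(\s_t^{\f_2}(m_2)\big)\ ,\qquad m_k\in\M_k\ ,
\end{equation}
the bimodules $\H\otimes\K$, $\bar\H$ and $\H\oplus\H'$ have finite index, and for all $t\in\mathbb R$
\begin{itemize}
\item[$(a)$] $U_t^{\H\otimes\K}(\f_1|\f_3)=U_t^\H(\f_1|\f_2)\otimes U_t^\K(\f_2|\f_3)$;
\item[$(b)$] $U_t^{\bar\H}(\f_2|\f_1)=\overline{U_t^\H(\f_1|\f_2)}$;
\item[$(c)$] $W\,U_t^\H(\f_1|\f_2)=U_t^{\H'}(\f_1|\f_2)\,W$ for every intertwiner $W:\H\to\H'$.
\end{itemize}
For non-zero bimodules over factors, $d_{\H\otimes\K}=d_\H d_\K$, $d_{\bar\H}=d_\H$ and $d_{\H\oplus\H'}=d_\H+d_{\H'}$.
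\end{theorem}
\begin{proof}
The case of factors is proved in Section \ref{appendix}. The general case follows block by block. Indeed, the modular groups preserve the central summands, intertwiners preserve the blocks, and $(\bar\H)_{ji}=\overline{\H_{ij}}$. This gives \eqref{impl}, $(c)$ and $(b)$. Moreover $(\H\otimes\K)_{ij}=\bigoplus_k\H_{ik}\otimes\K_{kj}$. By $(c)$ and $(a)$ for factors, $U^{\H\otimes\K}$ restricts on each of these summands to $U^{\H_{ik}\otimes\K_{kj}}=U^{\H_{ik}}\otimes U^{\K_{kj}}$, and this gives $(a)$.
\end{proof}

The statement for the modular operators, \cite[Theorem 2.2]{L18}, is an immediate consequence.

\begin{corollary}
Let the $\M_k$ have arbitrary centers, and let $\H,\H',\K$ be finite index bimodules as above on which the images of both actions are factors. Then, for every intertwiner $W:\H\to\H'$ and with the functionals as in $(a)$, $(b)$, $(c)$,
\[
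\Delta^{it}_{\H\otimes\K}=\Delta^{it}_\H\otimes\Delta^{it}_\K\ ,\qquad
\Delta^{it}_{\bar\H}=d_\H^{-2it}\,\overline{\Delta^{it}_\H}\ ,\qquad
W\Delta^{it}_\H=(d_{\H'}/d_\H)^{it}\Delta^{it}_{\H'}W\ .
\]
\end{corollary}
\begin{proof}
Each action is supported on one factor summand. If the relevant summands differ, then $\H\otimes\K=0$ or $W=0$. Otherwise we restrict to these summands and insert $U^\H_t=d_\H^{it}\Delta_\H^{it}$ in Theorem \ref{main}.
\end{proof}

\section{Quantum channels}
Let $\N,\M$ have finite dimensional centers, with $p_i,q_j$ as above, and let $\a:\N\to\M$ be a normal, unital, completely positive map. Its bimodule $\H_\a$ is the Stinespring space, namely the separated completion of $\N\odot L^2(\M)$ for
\[
(n_1\otimes\eta_1,\,n_2\otimes\eta_2)=\big(\eta_1,\,\a(n_1^*n_2)\eta_2\big)\ ,
\]
with the actions $\ell(n)r(m)(n_1\otimes\eta)=nn_1\otimes\eta m$.

An {\it input state} is a faithful normal state $\fin$ of $\M$, and the {\it output state} is $\fout\equiv\fin\a$. If $\Om\in L^2(\M)_+$ represents $\fin$, then $\xi\equiv1\otimes\Om$ is cyclic for the two actions together, and
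\begin{equation}\label{xi}
\big(\xi,\ell(n)r(m)\xi\big)=\big(\Om,\a(n)\Om m\big)\ .
\end{equation}
These two properties are the definition of the pair $(\H_\a,\xi)$ in \cite{L18}. In the present description only the vector depends on the input state.

We call $\a$ a {\it quantum channel} if $\H_\a$ has finite index and $\a$ is faithful. Faithfulness is implicit in \cite{L18}, since the modular operator is defined there for faithful states. At inverse temperature $\b=1/kT$, the {\it mean energy}, the {\it entropy} and the {\it free energy} are
\[
E\equiv-\b^{-1}\big(\xi,K_{\H_\a}(\fout|\fin)\xi\big)\ ,\quad
S\equiv-\big(\xi,\log\Delta_{\H_\a}(\fout|\fin)\xi\big)\ ,\quad
F_{\a,\fin}\equiv E-\b^{-1}S\ .
\]
They are finite. Indeed $\|r(m)\xi\|^2=\fin(mm^*)$ and $\|\ell(n)\xi\|^2=\fout(n^*n)$, so the component of $\xi$ in each block is a bounded vector on both sides. By \eqref{form} and \eqref{key}, $\xi$ is in the domain of both $e^{\pm K_{\H_\a}/2}$, hence in that of $K_{\H_\a}$.

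\subsection{The free energy and its lower bound}\label{bound}
The free energy of the channel is $F_\a\equiv\inf F_{\a,\fin}$, the infimum over all input states. To estimate it we need only the first gap in Jones' theorem \cite{Jo}. This has a direct proof, a variant of the argument by the Pimsner--Popa inequality \cite{PP}.

\begin{lemma}\label{gap}
If $\N\subset\A$ is a proper inclusion of factors with finite index, then $[\A:\N]\geq2$. Thus each $d_{ij}$ is either $1$ or at least $\sqrt2$.
\end{lemma}
\begin{proof}
Let $\e$ be the minimal expectation and $\f$ a functional on $\N$. Let $\A$ act on the GNS space of $\f\e$, with vector $\Om$ and modular conjugation $J$. The projection $e\in\N'$ onto $\overline{\N\Om}$ satisfies $eae=\e(a)e$ for $a\in\A$, and commutes with $J$ \cite{T}. By \eqref{dual}, $d(\psi\e')/d\f=d\psi/d(\f\e)$ for every functional $\psi$ on $\A'$. Evaluating the two forms at $\Om$ gives $\psi(\e'(e))=\psi(1)$. So $\e'(e)=1$, as in \cite[Lemma 3.1]{K86}.

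Choose $a\in\A$ with $a\neq0$ and $\e(a)=0$, and put $y=JaJ\in\A'$. Then $eye=0$, so $yey^*\leq\|y\|^2(1-e)$. Applying $\e'$, we get $yy^*\leq\|y\|^2\big([\A:\N]-1\big)$, and we take norms.
\end{proof}

With $d_{ij}$ the dimensions of the blocks of $\H_\a$, we consider the positive element
\[
L_\a\equiv\sum_{i,j}(\log d_{ij})\,\a(p_i)q_j\ \in\M\ .
\]
The first equality in the next theorem is \cite[Theorem 3.2]{L18}.

\begin{theorem}\label{free}
For every quantum channel $\a$ and input state $\fin$,
\[
F_{\a,\fin}=-\b^{-1}(\xi,\log D_{\H_\a}\,\xi)=-\b^{-1}\fin(L_\a)\ .
\]
Consequently $F_\a=-kT\,\|L_\a\|$.
\end{theorem}
\begin{proof}
The first equality is \eqref{KD} evaluated in $\xi$. The second holds because, by \eqref{xi}, the component of $\xi$ in the $(i,j)$ block has squared norm $\fin(\a(p_i)q_j)$. Finally, the faithful normal states are norm dense in the normal states, so the supremum of $\fin(L_\a)$ is $\|L_\a\|$.
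\end{proof}

\begin{corollary}\label{Lb}
Let $\a:\N\to\M$ be a quantum channel with $F_\a\neq0$, and put $c_\a\equiv\max\{\|\a(p_i)q_j\| : d_{ij}>1\}$. Then
\[
-F_\a\geq\tfrac12\,c_\a\,kT\log2\ ,
\]
and the factor $\frac12$ can be omitted if $\N$ and $\M$ are of type $I$.

Suppose that $\a$ maps central projections to projections, as happens if $\N$ is a factor or $\a$ is a homomorphism. Then $c_\a=1$ and
\[
-F_\a=kT\log\max_{i,j}d_{ij}\geq\tfrac12\,kT\log2\ .
\]
\end{corollary}
\begin{proof}
$L_\a$ dominates each of its terms, so the first inequality follows from Theorem \ref{free} and Lemma \ref{gap}. A finite index inclusion of type $I$ factors has the form $\B\subset{\rm Mat}_n(\B)$ and minimal index $n^2$, so in the type $I$ case the $d_{ij}$ are integers.

If the $\a(p_i)$ are projections, then the $\a(p_i)q_j$ are projections with sum $1$, hence mutually orthogonal. The non-zero ones correspond to the non-zero blocks, by the proof of Theorem \ref{free}. Therefore $c_\a=1$ and $\|L_\a\|=\max\log d_{ij}$.
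\end{proof}

The constant $c_\a$ cannot be dropped. Take $\N=\mathbb C\oplus{\rm Mat}_2(\mathbb C)$, $\M=\mathbb C$ and
\[
\a(z\oplus x)=(1-s)z+s\,{\rm tr}(x)\ ,\qquad 0<s<1\ ,
\]
with ${\rm tr}$ the normalised trace. Then $\H_\a$ is the GNS space of the state $\a$. Its blocks are $\mathbb C$ and $\mathbb C^2\otimes\mathbb C^2$, with $d_{11}=1$ and $d_{21}=2$. There is only one input state, and
\[
-F_\a=s\,kT\log2\ .
\]
For $s<\frac12$ this contradicts \cite[Corollary 3.4]{L18}. The value does not depend on which of the two modular operators of Section \ref{CB} is used, as they coincide when $\M=\mathbb C$. The argument in \cite{L18} passes at this point to the transposed channel; but the infimum for the latter runs over all faithful normal states of $\N$, and these need not be output states of $\a$.

\section{Appendix. Proof of Theorem \ref{main} for factors}\label{appendix}
In this section all algebras are factors and all modules are non-zero.

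We begin with a remark on the definition of the spatial derivative. Let a factor with a functional $\chi$ act on $\H_1$ and $\H_2$, and let $\o_1,\o_2$ be functionals on the two commutants. On the commutant in $\H_1\oplus\H_2$ put $(\o_1\oplus\o_2)(a)\equiv\o_1(a_{11})+\o_2(a_{22})$. A vector $\xi_1\oplus\xi_2$ is $\chi$-bounded if and only if $\xi_1$ and $\xi_2$ are, and $R(\xi_1\oplus\xi_2)$ is the column with entries $R(\xi_1),R(\xi_2)$. So the form \eqref{form} is a direct sum, and
\begin{equation}\label{sum}
d(\o_1\oplus\o_2)/d\chi=d\o_1/d\chi\,\oplus\,d\o_2/d\chi\ .
\end{equation}

The first lemma belongs to the Connes--Sauvageot theory \cite{Sau}; for standard modules its formula is \cite[Lemma 4.1]{L18}. We obtain it by applying \eqref{sum} twice, in the manner of Connes' $2\times2$ matrix argument \cite{C73}.

\begin{lemma}\label{chain}
Let $\H$ be a right and $\K$ a left $\M$-module, and let $\A$, $\B$ be the commutants of $\M$ on $\H$, $\K$. Then $\A=\B'$ on $\H\otimes\K$. If $\o,\f,\nu$ are functionals on $\A,\M,\B$, then
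\[
(d\o/d\f)^{it}\otimes(d\f/d\nu)^{it}=(d\o/d\nu)^{it}\ .
\]
\end{lemma}
\begin{proof}
The commutant of the right action of $\M$ on $\H\oplus L^2(\M)$ is the factor
\[
\hat\A=\begin{pmatrix}\A&X_\H\\ X_\H^*&\M\end{pmatrix}.
\]
It acts on $(\H\oplus L^2(\M))\otimes\K=(\H\otimes\K)\oplus\K$ and commutes there with $\B$. An element $x$ of the corner $X_\H$ sends $\eta\in\K$ to $x\otimes\eta$.

An operator $c$ commuting with $\hat\A$ preserves the summand $\K$ and restricts on it to some $b\in\B$. Then $c(x\otimes\eta)=cx\eta=xb\eta=x\otimes b\eta$, so $c$ is the action of $b$. Thus $\B'=\hat\A$, and compressing to the first summand gives $\B'=\A$ on $\H\otimes\K$.

Let $\s$ be the modular group of $\o\oplus\f$ on $\hat\A$. We compute $\s_t(x)$, $x\in X_\H$, by \eqref{sum} in each of the two representations of $\hat\A$:
\begin{align*}
\s_t(x)&=(d\o/d\f)^{it}\,x\,\Delta_\f^{-it} &&\text{on } \H\oplus L^2(\M)\ ,\\
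\s_t(x)&=(d\o/d\nu)^{it}\,x\,(d\f/d\nu)^{-it} &&\text{on } (\H\otimes\K)\oplus\K\ .
\end{align*}
Apply the second line to the vector $(d\f/d\nu)^{it}\eta\in\K$, and then use the first:
\[
(d\o/d\nu)^{it}(x\otimes\eta)=\s_t(x)\otimes(d\f/d\nu)^{it}\eta
=(d\o/d\f)^{it}x\Delta_\f^{-it}\otimes(d\f/d\nu)^{it}\eta\ .
\]
By \eqref{UV}, this is the required formula.
\end{proof}

\begin{lemma}\label{comp}
Let $\N\subset\A\subset\C$ be factors. If $\tau:\A\to\N$ and $\theta:\C\to\A$ are balanced, so is $\tau\theta$.
\end{lemma}
\begin{proof}
By Lemma \ref{bal} we may choose the representation of $\C$. We take the GNS representation of $\o\theta$, with $\o$ a functional on $\A$ and $\Om$ the GNS vector. The projection $e\in\A'$ onto $\overline{\A\Om}$ satisfies $\theta(y)e=\theta(1)\,eye$ for $y\in\C$.

Both $\tau\theta$ and its dual $\theta'\tau'$ are bounded. Let $x\in\N'\cap\C$. Since $\theta$ is an $\A$-bimodule map, $\theta(x)\in\N'\cap\A$. Since $\tau'$ is an $\A'$-bimodule map and $\C'\subset\A'$, likewise $\tau'(x)\in\A'\cap\C$. Moreover, as $e\in\A'$,
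\[
\theta\big(\tau'(x)\big)e=\theta(1)\,e\,\tau'(x)\,e=\theta(1)\,\tau'(exe)=\tau'\big(\theta(x)e\big)=\tau'\big(\theta(x)\big)e\ .
\]
So the scalars $\theta\tau'(x)$ and $\tau'\theta(x)$ are equal. As $\theta$ and $\tau$ are balanced, we conclude that
\[
\theta'\tau'(x)=\theta\tau'(x)=\tau'\theta(x)=\tau\theta(x)\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for factors]
By the second expression in \eqref{key}, $U_t$ implements $\s_t^{\f_1}$ on $\ell(\M_1)$. By the first, it implements the modular group of $\f_2$ on $r(\M_2)$ at time $-t$. Since $r$ reverses products, this is \eqref{impl}.

\smallskip
$(a)$: Let $\A,\B$ be as in Lemma \ref{chain}, with $\M=\M_2$. On $\H\otimes\K$ we have the tower
\[
\ell(\M_1)\subset\A=\B'\subset r(\M_3)'\ .
\]
By Lemma \ref{bal}, $\tau_\H:\A\to\ell(\M_1)$ and $\tau'_\K:\B\to r(\M_3)$ are balanced in this representation too. So is the dual $\theta:r(\M_3)'\to\A$ of $\tau'_\K$, taken on $\H\otimes\K$. By Lemma \ref{comp}, $\tau_\H\theta$ is balanced. Hence $\H\otimes\K$ has finite index and $\tau_{\H\otimes\K}=\tau_\H\theta$; evaluating at $1$ gives $d_{\H\otimes\K}=d_\H d_\K$. By \eqref{key} and \eqref{dual},
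\[
e^{K_{\H\otimes\K}}=\frac{d(\f_1\tau_\H\theta)}{d\f_3}=\frac{d(\f_1\tau_\H)}{d(\f_3\tau'_\K)}\ ,\qquad
e^{K_\H}=\frac{d(\f_1\tau_\H)}{d\f_2}\ ,\qquad
e^{K_\K}=\frac{d\f_2}{d(\f_3\tau'_\K)}\ .
\]
Now $(a)$ is Lemma \ref{chain} with $\o=\f_1\tau_\H$, $\f=\f_2$ and $\nu=\f_3\tau'_\K$.

\smallskip
$(b)$: The anti-unitary $\xi\mapsto\bar\xi$ carries the inclusion $r(\M_2)\subset\ell(\M_1)'$ on $\H$ to the inclusion $\ell(\M_2)\subset r(\M_1)'$ on $\bar\H$. It transports the forms \eqref{form}, hence spatial derivatives and duals. It therefore carries $\tau'_\H$ to a balanced weight, which is $\tau_{\bar\H}$ by uniqueness. So $d_{\bar\H}=d_\H$ and, by \eqref{key},
\[
e^{K_{\bar\H}}=d(\f_2\tau_{\bar\H})/d\f_1=\overline{d(\f_2\tau'_\H)/d\f_1}=\overline{e^{-K_\H}}\ .
\]
Thus $K_{\bar\H}=-\overline{K_\H}$, which is $(b)$.

\smallskip
$(c)$: On $\H\oplus\H'$ define bounded, faithful, normal operator valued weights onto $\ell(\M_1)$ and $r(\M_2)$ by
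\begin{align*}
\tau(a)&=\tau_\H(a_{11})+\tau_{\H'}(a_{22})\ , && a\in r(\M_2)'\ ,\\
\tilde\tau(b)&=\tau'_\H(b_{11})+\tau'_{\H'}(b_{22})\ , && b\in\ell(\M_1)'\ ,
\end{align*}
where the sums are taken in $\M_1$ and in $\M_2$. By \eqref{sum} and \eqref{key},
\[
d(\f_1\tau)/d\f_2=e^{K_\H}\oplus e^{K_{\H'}}=d\f_1/d(\f_2\tilde\tau)\ ,
\]
so $\tilde\tau=\tau'$. The relative commutant consists of the self-intertwiners of $\H\oplus\H'$. Their diagonal entries are self-intertwiners of $\H$ and $\H'$, so $\tau$ and $\tilde\tau$ agree on them, and $\tau$ is balanced. Hence $\H\oplus\H'$ has finite index, $\tau_{\H\oplus\H'}=\tau$, $d_{\H\oplus\H'}=d_\H+d_{\H'}$ and
\[
U^{\H\oplus\H'}=U^\H\oplus U^{\H'}\ .
\]
A unitary self-intertwiner of $\H\oplus\H'$ carries $\tau$ to a balanced weight, thus to itself. It therefore commutes with $d(\f_1\tau)/d\f_2$. By linearity, all self-intertwiners commute with $U_t^\H\oplus U_t^{\H'}$. For the self-intertwiner $\left(\begin{smallmatrix}0&0\\ W&0\end{smallmatrix}\right)$ this is $(c)$.
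\end{proof}

\section{Final comments}
The proof in \cite{L18} rests on the same background as ours, recalled in Section \ref{facts}, and on several further ingredients.

For tensor products, it ampliates to properly infinite algebras and realises bimodules by homomorphisms. It then removes a central phase by a conjugation argument, changes states by Connes cocycles, and quotes the multiplicativity of the minimal index. Here this is replaced by Lemmas \ref{chain} and \ref{comp}, which are proved in full and make no distinction between types.

For intertwiners, it uses the polar decomposition, the trace property of the minimal expectation and Kosaki's local index formula. None of these is needed here, because balanced weights, unlike expectations, add up under direct sums with no coefficients.

For the free energy, Theorem \ref{free} takes the place of the minimal dilation, the transposed channel and the reduction to central summands. Jones' theorem is required only for the finer conclusion that, in the second part of Corollary \ref{Lb}, $e^{-\b F_\a}$ is either at least $2$ or equal to $2\cos(\pi/n)$ for some integer $n\geq3$.

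\section{Outlook}
We have not treated infinite dimensional centers. In that case minimal expectations need not be unique (see \cite{GL}), and $\tau$ and $\tau'$ map the relative commutant into two different centers. An extension of the present argument would first require a way of comparing their values.

\end{document}
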